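# Nearly Tight Lower Bounds for Learning Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with $m$ actions per player, regret minimization with bandit feedback finds an $\varepsilon$-coarse correlated equilibrium from about $m/\varepsilon^2$ plays, and an $\varepsilon$-correlated equilibrium from about $m^2/\varepsilon^2$ plays. We show that the second factor of $m$ is essentially unavoidable. For every $\delta>0$ and $\varepsilon\le 1/(100\log^2 m)$, any algorithm needs $m^{2-\delta}/\varepsilon^2$ plays in games with polylogarithmically many players. This holds even if the algorithm controls all the players and may output any distribution. The same games require $m^{2-\delta}$ exact payoff queries, and $m^{1-\delta}$ rounds of full-information play. For small constant $\varepsilon$ we prove lower bounds of $m(\log m)^{\Omega(1/\varepsilon)}$ queries and $(\log m)^{\Omega(1/\varepsilon)}$ rounds, the latter already for two players. These match known upper bounds up to the constant in the exponent. All the results come from games whose players chase one another along a hidden depth-first traversal of a tree.

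**Keywords:** correlated equilibrium, internal regret, swap regret, bandit feedback, query complexity

## 1. Introduction

We study how much an algorithm must learn about a game before it can produce a correlated equilibrium. The game has $n$ players with $m$ actions each. At the *profile* $a=(a_1,\dots,a_n)$, player $i$ receives the payoff $u_i(a)\in[0,1]$. A distribution $\pi$ over profiles is an *$\varepsilon$-correlated equilibrium* (Aumann, 1974) if

$$\mathbb E_{a\sim\pi}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big]\le\varepsilon \tag{1}$$

for every player $i$ and every map $\phi$ from actions to actions. By averaging, (1) then holds for randomized maps too. If (1) is required only for constant maps, the equilibrium is called *coarse*.

The algorithm knows $n$, $m$ and $\varepsilon$, but not the payoffs. It may be randomized and computationally unbounded, and it may output any distribution. We consider three ways of accessing the game. Logarithms written $\log$ are to base 2.

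1. **Exact queries.** The algorithm names a profile $a$ and sees $u_1(a),\dots,u_n(a)$.

2. **Noisy queries (bandit feedback).** The algorithm names a profile $a$ and sees $n$ independent Bernoulli variables with means $u_1(a),\dots,u_n(a)$.

3. **Rounds.** In each round the algorithm makes up to $m^{(\log m)/2}$ exact queries in parallel, and only rounds are counted.

In our games $n\le m$. The third model therefore includes a round of full-information play, in which each player learns what each of her actions would have earned. By sampling, it also provides expected payoffs against mixed strategies to any inverse polynomial accuracy. It does not provide them with unlimited precision.

**Example.** The standard algorithm lets every player minimize regret and outputs the empirical distribution of play (Hart and Mas-Colell, 2000). Cesa-Bianchi and Lugosi (2003) give a potential-based strategy whose internal regret after $t$ rounds is at most $2\sqrt{t\ln m}$, and they close by asking for the right dependence on $m$. We take up that question for the equilibrium itself, which is what such strategies are designed to reach.

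Internal regret controls the maps $\phi$ that change a single action. For those maps, uniform play already satisfies (1) with $\varepsilon=1/m$. The full condition is controlled by swap regret, for which the following upper bounds are known. Here $\widetilde O$ hides logarithmic factors.

- With full information, $\widetilde O(m/\varepsilon^2)$ rounds suffice (Blum and Mansour, 2007).
- With bandit feedback, $\widetilde O(m^2/\varepsilon^2)$ plays suffice (Stoltz, 2005; Ito, 2020; Jin et al., 2021; Song et al., 2022). Coarse equilibria need only $\widetilde O(m/\varepsilon^2)$ plays, and this line of work left open whether the gap is real.
- For constant $\varepsilon$, $(\log m)^{O(1/\varepsilon)}$ rounds suffice (Dagan et al., 2024; Peng and Rubinstein, 2024). So do $nm(\log(nm))^{O(1/\varepsilon)}$ exact queries (Peng and Rubinstein, 2024, Corollary 1.4).

We show that no algorithm does substantially better. In the table, $n$ is polylogarithmic in $m$, $\delta>0$ is any constant, and $\varepsilon_m=1/(100\log^2m)$.

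| Resource | Accuracy | Known upper bound | Lower bound proved here |
|---|---|---|---|
| Noisy queries | any $\varepsilon\le\varepsilon_m$ | $\widetilde O(m^2/\varepsilon^2)$ | $m^{2-\delta}/\varepsilon^2$ |
| Exact queries | $\varepsilon_m$ | $\widetilde O(m^2)$ | $m^{2-\delta}$ |
| Rounds | $\varepsilon_m$ | $\widetilde O(m)$ | $m^{1-\delta}$ |
| Exact queries | small constant | $m(\log m)^{O(1/\varepsilon)}$ | $m(\log m)^{\Omega(1/\varepsilon)}$ |
| Rounds | small constant | $(\log m)^{O(1/\varepsilon)}$ | $(\log m)^{\Omega(1/\varepsilon)}$ |

**Remark.** Lower bounds on swap regret against an adversary are known (Blum and Mansour, 2007; Ito, 2020; Dagan et al., 2024; Peng and Rubinstein, 2024; Daskalakis et al., 2024; Anagnostides et al., 2026). They do not apply to our problem, because an algorithm that controls every player faces no adversary and may discard or reweight its past plays.

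For equilibrium computation, Babichenko and Barman (2015), Goldberg and Roth (2016), and Hart and Nisan (2018) study the dependence on the number of players. As far as we know, the earlier query lower bounds in terms of $m$ hold for coarse equilibria as well, and so cannot exceed $\widetilde O(m/\varepsilon^2)$. This includes the quadratic bound of Fearnley and Savani (2016) for constant-sum games, which needs $\varepsilon=O(1/m)$. For Nash equilibria, Göös and Rubinstein (2018) prove a bound of $m^{2-o(1)}$ at constant accuracy.

Our proofs borrow four ideas. A depth-first traversal, with rewards that grow with the depth of a correct guess, underlies the regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Ruling out profiles by summing the gains of fixed randomized deviations is the dual method of Hart and Schmeidler (1989) and Nau and McCardle (1990). Revealing a hidden chain one link at a time is familiar from Nemirovski (1994). The change of measure for noisy search follows Auer et al. (2002). What is new is a game in which a chain of length nearly $m$ can be discovered only in order, while every correlated equilibrium of inverse polylogarithmic accuracy concentrates at its end.

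Section 2 states a general lower bound and derives the table from it. Section 3 constructs the game and locates its equilibria. Section 4 proves the general bound. Section 5 treats two players.

## 2. General bounds

Take an ordered rooted tree of depth $D$ in which each node has at most $B$ children. Number its nodes $0,1,\dots,L$ in depth-first preorder and call them *stages*. The root is stage 0. Every stage counts as its own ancestor and descendant. The descendants of a stage $v$ form an interval of integers beginning at $v$.

Let $N(v)$ be the set of stages $s>v$ whose parent is an ancestor of $v$. Then $|N(v)|\le BD$.

**Fact 1.** Every stage $s>v$ has an ancestor in $N(v)$.

*Proof.* Let $s'$ be the shallowest ancestor of $s$ that exceeds $v$. Its parent $w$ satisfies $w\le v<s'$. The descendants of $w$ form an interval containing $w$ and $s'$, so $v$ is one of them. □

A *course* consists of such a tree, an integer $H\ge1$, a number $g\in(0,1]$, and the following two objects.

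1. **Closeness.** For stages $s\le\tau$ there is a number $\kappa(s,\tau)\in[0,1]$, nondecreasing in $s$. For a set $S$ of stages containing some $s\le\tau$, we write
$$\kappa(S,\tau)=\max\{\kappa(s,\tau): s\in S,\ s\le\tau\}.$$
Elements of $S$ beyond $\tau$ are thus ignored.

2. **Jumps.** For each $v<L$ there is a random set $J_v\subseteq N(v)$, of size at most $H$, such that
$$\mathbb E\,\kappa(\{v\}\cup J_v,\tau)\ge\kappa(v,\tau)+g\qquad\text{for all }\tau>v. \tag{2}$$

Condition (2) says that from $v$ one can get closer to any later stage without knowing which stage it is.

Given a course and $m$, define

$$h=\lceil\log^2m\rceil,\qquad W=\lceil 200BD/g\rceil,\qquad n=hW,$$
$$Q=7(H+1)W,\qquad R=(Q+1)^{D+H}D^H .$$

**Theorem 1.** For each large $m$, let a course be given with $R\le m/2$. Suppose that $L\to\infty$ and $Ln/m\to0$ as $m\to\infty$. Let $0<\varepsilon\le g/100$, where $\varepsilon$ may depend on $m$. Then there is a distribution over games with $n$ players and $m$ actions per player with the following property. An algorithm outputs an $\varepsilon$-correlated equilibrium with probability $o(1)$ if it uses

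(a) fewer than $L$ rounds, or

(b) at most $Lm/(50n)$ exact queries, or

(c) at most $10^{-8}\,Lm\,g^2/(n^2\varepsilon^2)$ noisy queries.

**Remark.** The algorithm will be forced to pass through $L$ stages, and at each of them to search for one action among roughly $m$. The condition $R\le m/2$ says that an action must be able to spell out a path of the tree together with $H$ side branches. A good course therefore has $L$ close to $R$, and $g$ not too small. The bounds extend to any larger number of players by adding players who have constant payoffs and affect nobody.

The proof occupies Sections 3 and 4. We first apply the theorem to two courses. The first makes a single jump at a random scale.

**Corollary 1.** Fix $\delta\in(0,1)$ and let $0<\varepsilon\le1/(100\log^2m)$. There is a distribution over games with $m$ actions per player and at most $(\log m)^{21/\delta}$ players on which any algorithm that uses at most

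$$m^{1-\delta}\text{ rounds},\qquad m^{2-\delta}\text{ exact queries},\qquad\text{or}\qquad m^{2-\delta}/\varepsilon^2\text{ noisy queries}$$

finds an $\varepsilon$-correlated equilibrium with probability $o(1)$.

*Proof.* Take the complete tree of depth $D$ with $B=2^b-1$ children per internal node, indexed $1,\dots,B$. Encode a stage by writing the child indices along its path in $b$ bits each, and padding with zeros to length $bD$. Preorder is then the lexicographic order of the codes. Let $\kappa(s,\tau)$ be the length of the longest common prefix of the two codes, divided by $bD$. For $s\le\tau$ this is nondecreasing in $s$.

To form $J_v$, choose $r$ uniformly from $\{1,\dots,bD\}$. Keep the first $r-1$ bits of the code of $v$, append a one, and pad with zeros. If the result encodes a stage in $N(v)$, let $J_v$ consist of that stage. Otherwise let $J_v$ be empty.

Fix $\tau>v$. With probability $1/(bD)$, $r$ is the first position at which the codes of $v$ and $\tau$ differ. The new string then consists of the first $r$ bits of $\tau$, padded with zeros. Suppose position $r$ lies in the $d$-th block of $b$ bits. That block of $\tau$ is nonzero, so the first $d-1$ blocks are nonzero too, and they encode a common ancestor of $v$ and $\tau$. The new string therefore encodes a child $s$ of this ancestor, with $v<s\le\tau$ and $\kappa(s,\tau)\ge\kappa(v,\tau)+1/(bD)$. No other value of $r$ lowers the closeness. Hence (2) holds with $H=1$ and $g=(bD)^{-2}$.

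Now set

$$b=\lceil(14/\delta)\log\log m\rceil,\qquad y=b+6\log\log m,\qquad D=\lfloor(\log m)/y\rfloor-2 .$$

Then $bD\le\log m$, so $g\ge1/\log^2m$ and $\varepsilon\le g/100$. Also $W\le201\cdot2^b\log^3m$. For large $m$, each of $n$, $Q+1$ and $2D$ is therefore at most $2^y$, and $2^y\le(\log m)^{21/\delta}$. Since $L\le 2^{bD}$, it follows that

$$R=(Q+1)^{D+1}D\le 2^{y(D+2)}/2\le m/2,\qquad Ln\le2^{y(D+1)}\le m2^{-y}=o(m).$$

On the other hand, $L\ge B^D$ gives

$$\log L\ge(b-1)\Big(\frac{\log m}{y}-3\Big)\ge\Big(1-\frac{7\log\log m}{b}\Big)\log m-3b. \tag{3}$$

Thus $L\ge m^{1-\delta/2-o(1)}$. As $n$ and $1/g$ are $m^{o(1)}$, Theorem 1 gives all three bounds. □

**Remark.** Taking $b=\lceil\sqrt{\log m\log\log m}\,\rceil$ in the same proof replaces both the factor $m^\delta$ and the number of players by $2^{O(\sqrt{\log m\log\log m})}$. Also, a game in our sense is a Markov game with one state and one step. The quadratic dependence on the number of actions in the Markov game algorithms of Jin et al. (2021) and Song et al. (2022) therefore cannot be lowered to a smaller power.

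The second course makes all possible jumps at once.

**Corollary 2.** Let $c=1/3000$ and $(\log m)^{-1/3}\le\varepsilon\le c$. There is a distribution over games with $m$ actions per player and at most $\log^4m$ players on which any algorithm that uses at most $(\log m)^{c/\varepsilon}$ rounds, or at most $m(\log m)^{c/\varepsilon}$ exact queries, finds an $\varepsilon$-correlated equilibrium with probability $o(1)$.

*Proof.* Take the complete $B$-ary tree of depth $D$. Let $\kappa(s,\tau)$ be the depth of the deepest common ancestor of $s$ and $\tau$, divided by $D$. This is nondecreasing in $s\le\tau$, because sets of descendants are intervals. Put $J_v=N(v)$. By Fact 1, any $\tau>v$ has an ancestor in $J_v$. That ancestor exceeds $v$, so it is deeper than every common ancestor of $v$ and $\tau$. Hence (2) holds with $H=BD$ and $g=1/D$.

Choose $B=\lfloor\sqrt{\log m}\rfloor$ and $D=\lfloor1/(100\varepsilon)\rfloor\ge30$. Then $\varepsilon\le g/100$. For large $m$ we have $H\le(\log m)^{5/6}$, $Q\le\log^3m$ and $n\le\log^4m$, so both $R$ and $Ln$ are $m^{o(1)}$. Finally, $L\ge B^D\ge(\log m)^{D/3}$, and

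$$\frac{L}{50n}\ge(\log m)^{D/3-5}\ge(\log m)^{D/6}\ge(\log m)^{c/\varepsilon}.$$

Apply parts (a) and (b) of Theorem 1. □

## 3. The chasing game

Fix a course with $R\le m/2$. In the game $G$ defined below, each player is rewarded for being close to the furthest stage occupied by a crowd of other players. To occupy a stage, a player must know its secret name. The reward moves on to the next stage only when somebody plays a secret key.

### 3.1. Actions and payoffs

Of the $m$ actions, $R$ are called *routes*. The remaining $m-R\ge m/2$ are called *keys*. The game depends on the following *secrets*, all drawn independently.

- For each player $i$ and each internal stage, the children of that stage receive distinct *names* from $\{1,\dots,Q\}$, uniformly at random. The *address* of a stage for player $i$ is the sequence of her names along the path from the root to that stage.
- For each stage $v<L$, a key $z_v$ is chosen uniformly at random. It is the same for all players.

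A route consists of a word $(c_1,\dots,c_D)\in\{0,\dots,Q\}^D$ and a list of $H$ pairs $(d,x)\in\{1,\dots,D\}\times\{0,\dots,Q\}$. There are exactly $R$ of these. When played by $i$, the route *shows* each stage whose address for $i$ has one of the forms

- $(c_1,\dots,c_d)$, for some $d$;
- $(c_1,\dots,c_{d-1},x)$, for one of the route's pairs $(d,x)$.

Every action shows the root, and a key shows nothing else. An action that shows a stage shows all its ancestors. The *front* of an action is the largest stage it shows.

The symbol 0 is never a name, so it can serve as padding. In particular, for every $v$ and every $J\subseteq N(v)$ with $|J|\le H$, each player has a route showing exactly the ancestors of $v$ and the stages in $J$.

A profile *crowds* a stage if at least $h$ players show it. Let $\mu$ be the largest crowded stage. Let $\mu_i\le\mu$ be the largest stage shown by at least $h$ players other than $i$.

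We say that the *gate is open for $i$* if $\mu_i<L$ and some other player plays the key $z_{\mu_i}$. The *target* of $i$ is $\tau_i=\mu_i+1$ if her gate is open, and $\tau_i=\mu_i$ otherwise. Note that $\mu_i$, the gate and $\tau_i$ do not depend on $a_i$.

Writing $S_i$ for the set of stages shown by player $i$, define

$$u_i(a)=\begin{cases}\big(1+\kappa(S_i,\tau_i)\big)/3&\text{if $a_i$ is a route,}\\[2pt] 1&\text{if $\mu_i<L$, $a_i=z_{\mu_i}$, and the gate is not open for $i$,}\\[2pt] 0&\text{otherwise.}\end{cases}$$

Every route thus pays between $1/3$ and $2/3$.

### 3.2. Location of the equilibria

**Lemma 1.** For every value of the secrets, a profile drawn from a $(g/100)$-correlated equilibrium of $G$ crowds stage $L$ with probability at least $3/4$.

*Proof.* Give each player the following randomized deviation. It depends on the secrets and on her own action only.

- A key is replaced by the route that shows only the root.
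- A route with front $L$ is left unchanged.
- A route with front $v<L$ is replaced, with probability $g/4$, by the key $z_v$. Otherwise it is replaced by a route showing the ancestors of $v$ and a fresh sample of $J_v$.

Fix a profile $a$, and let $\Delta_i(a)\ge-1$ be the expected gain of player $i$ from deviating alone. Call $i$ *exceptional* if one of the following holds.

1. Her front exceeds $\mu$. By Fact 1 she then shows a stage in $N(\mu)$. No such stage is crowded, so there are at most $(h-1)BD$ of these players.
2. $\mu_i\ne\mu$. Then $\mu$ is shown by exactly $h$ players, and she is one of them. There are at most $h$ of these players.
3. $\mu_i=\mu$ and she plays a key that pays 1. She is then the only player using $z_\mu$, so there is at most one such player.

The number of exceptional players is therefore at most $2hBD\le gn/100$.

Let $i$ be any other player. If she plays a key, it pays 0, and so $\Delta_i(a)\ge1/3$. Suppose instead that she plays a route with front $v$. Then $v\le\mu=\mu_i\le\tau_i$, and her payoff is $(1+\kappa(v,\tau_i))/3$. There are three cases.

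*Case $v<\tau_i$.* By (2), the new route gains at least $g/3$ in expectation. The key loses at most $2/3$. Hence

$$\Delta_i(a)\ge\Big(1-\frac g4\Big)\frac g3-\frac g4\cdot\frac23\ge\frac g{12}.$$

*Case $v=\tau_i<L$.* Here $v=\mu_i=\tau_i$, so her gate is not open and the key $z_v$ pays 1. It gains at least $1/3$. The new route still shows $v$ and loses nothing. Again $\Delta_i(a)\ge g/12$.

*Case $v=\tau_i=L$.* Here $\mu=L$ and $\Delta_i(a)=0$.

At least $99\%$ of the players are not exceptional, and $0.99/12\ge0.08$. Therefore, at every profile,

$$\frac1n\sum_{i=1}^n\Delta_i(a)\ge0.08\,g\,\mathbf I_{\{\mu<L\}}-0.01\,g .$$

By (1), the expectation of the left side under the equilibrium is at most $0.01\,g$. Hence $\mathbb P\{\mu<L\}\le1/4$. □

**Remark.** Given any randomized deviations, if each player independently uses a stationary distribution of hers, then all expected gains vanish. This is the fixed point through which Cesa-Bianchi and Lugosi (2003, Theorem 3) satisfy Blackwell's condition. It is consistent with Lemma 1, because routes with front $L$ are absorbing for our deviations. An algorithm cannot simply follow these deviations to the end, since they use names that it has not yet seen.

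### 3.3. What a query reveals

Let $F_v$ denote the names of the stages up to $v$, together with the keys $z_0,\dots,z_{v-1}$. Let $G_v$ be the game with the same actions and rules as $G$, except that stages beyond $v$ are never shown and $v$ takes the role of $L$. Then $G_v$ is determined by $F_v$, and $G_L=G$. The word "crowds" will always refer to the full game $G$.

**Lemma 2.** Let $v<v'\le L$. The games $G_v$ and $G_{v'}$ give the same payoffs at a profile $a$ unless

- $a$ crowds a stage in $\{v+1,\dots,v'\}$, or
- $a$ crowds $v$ and contains the key $z_v$.

*Proof.* Suppose neither holds. Then each $\mu_i$ has the same value in both games, and this value is at most $v$. If $\mu_i<v$, the rules for the gate and the keys are the same in both games. If $\mu_i=v$, then $v$ is crowded, so nobody plays $z_v$. In that case, in both games, the gate is closed and any key played by $i$ pays 0. Either way the targets agree and are at most $v$. The payoff of a route ignores stages beyond the target, so it agrees as well. □

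**Lemma 3.** Let $p=BD\,2^{-h}$. For every profile $a$ and stage $v$,

$$\mathbb P\{a\text{ crowds some stage }s>v\mid F_v\}\le p .$$

*Proof.* Ancestors of crowded stages are crowded. By Fact 1 it is enough to consider the at most $BD$ stages $s\in N(v)$. Given $F_v$, the names of $s$ for different players are independent. Each is uniform on a set of at least $Q-B\ge6(H+1)W$ symbols. An action offers at most $H+1$ symbols at the depth of $s$, so it shows $s$ with probability at most $1/(6W)$. Thus $s$ is crowded with probability at most

$$\binom nh(6W)^{-h}\le\Big(\frac{en}{6hW}\Big)^h\le2^{-h}. \qquad\square$$

Since $BD\le R\le m$, we have $p\le m^{1-\log m}$.

## 4. Proof of the general bound

After the algorithm stops, draw a profile $a^*$ from its output and treat it as one more query. By Lemma 1, if the algorithm finds a $(g/100)$-correlated equilibrium of $G$ with probability $\alpha$, then $a^*$ crowds $L$ with probability at least $3\alpha/4$. It therefore suffices to show that

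$$\mathbb P\{a^*\text{ crowds }L\}=o(1). \tag{4}$$

Put $\lambda=100\varepsilon/g$. If $\lambda>1/(10\sqrt n)$, we use the game $G$ itself. The bound in (c), which equals $10^{-4}Lm/(n^2\lambda^2)$, is then smaller than the bound in (b). A noisy query can be simulated by an exact one, so (c) follows from (b).

If $\lambda\le1/(10\sqrt n)$, we use the *scaled game*, with payoffs $1/2+\lambda u_i\in[1/2,3/4]$. Its $\varepsilon$-correlated equilibria are exactly the $(g/100)$-correlated equilibria of $G$. Exact queries to it are equivalent to exact queries to $G$.

It remains to prove (4) for rounds and exact queries in $G$, and for noisy queries in the scaled game.

### 4.1. Rounds

Let $q=m^{(\log m)/2}$. We may assume that the algorithm uses $L-1$ rounds and that $a^*$ is asked in round $L$.

Consider a simulation that answers round $r$ using $G_r$. In it, the queries of round $r$ depend on the secrets only through $F_{r-1}$. By Lemma 3, with probability at least $1-Lqp=1-o(1)$, no query of any round $r$ crowds a stage beyond $r-1$. On this event, Lemma 2 shows that all the simulated answers are correct, and $a^*$ does not crowd $L$. This proves (a).

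### 4.2. Exact and noisy queries

We treat both models together. Let $K=1$ for exact queries, and $K=\lfloor1/(100n\lambda^2)\rfloor\ge1$ for noisy queries. In the noisy case all the games $G_v$ are scaled as above. In that case $K\ge1/(200n\lambda^2)$, so in both models it is enough to prove (4) for algorithms that make

$$T=\lfloor LKm/(50n)\rfloor$$

queries before $a^*$. We use a standard comparison.

**Lemma 4.** Run the same algorithm in two experiments of bounded length, with the same distribution of secrets. In each, the payoffs used to answer a query are a function of the secrets and the history. Suppose that these payoffs agree except at certain *marked* queries. Let $x$ be the expected number of marked queries answered in the first experiment. Then the total variation distance between the two joint laws of secrets and history is at most $x$ for exact queries, and at most $\sqrt{0.03\,x/K}$ for noisy queries.

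*Proof.* For exact queries, couple the experiments until the first marked query is answered. For noisy queries, take $\alpha,\beta\in[1/2,3/4]$ with $|\alpha-\beta|\le\lambda$. The Kullback–Leibler divergence between Bernoulli laws with these means is at most $(\alpha-\beta)^2/(\beta(1-\beta))\le6\lambda^2$ nats. By the chain rule, the divergence of the first experiment from the second is at most $6n\lambda^2x\le0.06\,x/K$. Pinsker's inequality completes the proof. □

We define a *reference experiment*, which runs in phases $v=0,1,\dots,L-1$. During phase $v$, queries are answered using $G_{v+1}$. For $v\le L-2$, a query in phase $v$ is a *hit* if it contains $z_v$ or crowds $v+1$. Phase $v$ ends after its $K$-th hit has been answered. Phase $L-1$ never ends. To make the phases well defined, let the algorithm continue with arbitrary queries after $a^*$.

Two properties follow from this definition. Everything that happens before phase $v$ begins depends on the secrets only through $F_v$. Everything that happens until phase $v$ ends, including which queries are hits, depends on them only through $F_{v+1}$.

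*Step 1: the phases are long.* Put $T_1=\lfloor Km/(12n)\rfloor$. Fix $v\le L-2$, and condition on $F_v$ and on the history at the start of phase $v$.

Suppose first that the following queries were answered using $G_v$ instead of $G_{v+1}$. They would then be conditionally independent of $z_v$ and of the names of later stages. Each would be a hit with probability at most $2n/m+p\le3n/m$. By Markov's inequality, $K$ hits would occur among the first $T_1$ queries with probability at most $1/4$.

By Lemma 2, $G_v$ and $G_{v+1}$ differ only at hits. Stop both experiments after $T_1$ queries, or when the $K$-th hit is asked and before it is answered. At most $K-1$ hits are then answered. By Lemma 4, the distance between the two experiments is 0 for exact queries, and at most $\sqrt{0.03}<1/4$ for noisy queries.

So in the reference experiment, whatever has happened before, phase $v$ lasts more than $T_1$ queries with probability at least $1/2$. Call a phase *long* if this happens or if the phase never begins. The number of long phases among $0,\dots,L-2$ stochastically dominates a binomial variable with parameters $L-1$ and $1/2$. By Hoeffding's inequality, it is at least $(L-1)/4$ with probability at least $1-e^{-(L-1)/8}$. Since $L\to\infty$ and $m/n\to\infty$,

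$$\frac{(L-1)T_1}{4}=(1-o(1))\frac{LKm}{48n}\ge T+1$$

for large $m$. Thus, with probability $1-o(1)$, the query $a^*$ is made in some phase $v\le L-2$.

A query made in such a phase depends on the secrets only through $F_{v+1}$, and $v+1<L$. By Lemma 3 it crowds $L$ with probability at most $p$. Hence (4) holds in the reference experiment.

*Step 2: the reference experiment is close to the real one.* In phase $L-1$ the reference answers are those of the real game. For $v\le L-2$, mark a query in phase $v$ if

- it crowds a stage beyond $v+1$, or
- it crowds $v+1$ and contains $z_{v+1}$.

By Lemma 2, unmarked queries are answered as in the real game. We bound the expected number $x$ of marked queries among the first $T+1$ queries of the reference experiment.

By Lemma 3, each query is of the first kind with probability at most $p$. A query of the second kind is a hit, and there are at most $KL$ hits in all. Conditionally on a given query being a hit in phase $v$, the key $z_{v+1}$ is still uniform and independent of that query, because it is not part of $F_{v+1}$. The query therefore contains it with probability at most $2n/m$. Consequently,

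$$\frac xK\le\frac{(T+1)p}{K}+\frac{2Ln}{m}\le Lmp+\frac{2Ln}m=o(1).$$

By Lemma 4, the reference and real experiments are at total variation distance $o(1)$. So (4) holds in the real experiment. This proves (b) and (c), and completes the proof of Theorem 1. □

## 5. Two players with full information

Crowds were needed because an algorithm with $m$ queries can test every name that a single player might use. In ordinary repeated play the algorithm observes the effect of only a few actions on the opponent, and then two players suffice.

In a *full-information round* of a two-player game, the algorithm submits up to $q=2^{\sqrt{\log m}/2}$ actions. For each of them it learns what all $m$ actions of the opposing player earn against it. With one action per player, this is the feedback assumed by Cesa-Bianchi and Lugosi (2003, Section 6). The larger value of $q$ also allows payoffs against mixed strategies to be estimated by sampling.

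**Theorem 2.** Let $(\log m)^{-1/12}\le\varepsilon\le1/16$. There is a distribution over symmetric two-player games with $m$ actions on which any algorithm that uses at most $(\log m)^{1/(64\varepsilon)}$ full-information rounds finds an $\varepsilon$-correlated equilibrium with probability $o(1)$.

*Proof.* Use the course from the proof of Corollary 2, with $B=\lfloor(\log m)^{1/3}\rfloor$ and $D=\lfloor1/(8\varepsilon)\rfloor\ge2$. Thus $H=BD$, $g=1/D$ and $\varepsilon\le g/8$. Set

$$k=4H/g+1,\qquad Q'=\lfloor2^{\sqrt{\log m}}/L\rfloor .$$

For large $m$ we have $k\le\sqrt{\log m}$ and $\log L=o(\sqrt{\log m})$. Hence

$$(LQ')^k\le m,\qquad Lqk/Q'=o(1),\qquad L-1\ge B^D\ge(\log m)^{1/(64\varepsilon)} .$$

Give each stage $s\ge1$ an independent uniform name in $\{1,\dots,Q'\}$, common to both players. An action is a list of $k$ entries $(s,x)\in\{1,\dots,L\}\times\{1,\dots,Q'\}$. Add copies of one action to bring the total to $m$. The action shows the root, and every stage that appears in it with the correct name. Its front is the largest stage it shows. A player who shows the set $S$, against an opponent with front $w$, has target $\tau=\min\{w+1,L\}$ and payoff $\kappa(S,\tau)$.

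Consider the following deviation. A player with front $L$ does nothing. A player with front $v<L$ protects one entry that shows $v$, or any entry if $v=0$. She samples $J_v$ and writes its stages, with their correct names, over a uniformly random set of $|J_v|$ of the other $k-1$ entries.

If $\tau>v$, her expected gain is at least $g$, by (2). If $\tau\le v$, she can lose only when the entry that determines her current payoff is overwritten. This has probability at most $H/(k-1)=g/4$, so her expected gain is at least $-g/4$.

Unless both fronts equal $L$, a player with the smallest front has $\tau>v$. The two gains then sum to at least $3g/4$. If both fronts equal $L$, they sum to zero. In an $\varepsilon$-correlated equilibrium the expected sum is at most $2\varepsilon\le g/4$. So both players show $L$ with probability at least $2/3$.

Now run the algorithm for $L-1$ rounds, draw a profile from its output, and submit its actions in round $L$. Consider a simulation that answers round $r$ as if the submitted actions showed no stage beyond $r-1$. These answers involve targets at most $r$, and so depend only on the names of stages up to $r$. The submissions in round $r$ are therefore independent of the names of stages $s\ge r$. Each of their at most $qk$ entries shows such a stage with probability at most $1/Q'$.

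With probability at least $1-Lqk/Q'=1-o(1)$, this never happens. On that event the simulated answers are correct, and the sampled profile does not show $L$. The algorithm therefore succeeds with probability $o(1)$. □

Theorem 2 shows that the exponential dependence on $1/\varepsilon$ in the dynamics of Dagan et al. (2024) and Peng and Rubinstein (2024) cannot be removed by coordinating the players or by changing the output rule.

Our nearly quadratic query bounds use a number of players that grows with $m$. We do not know whether they hold for two players, or for any fixed number. We also leave open whether the factor $m^{o(1)}$ between the upper and lower bounds can be reduced to a power of $\log m$.
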